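\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ECP}{\mathcal{ECP}}
\newcommand{\A}{\mathscr{A}}

\title{Short proofs of polyhedral results\\ for the Equitable Coloring Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of M\'endez-D\'iaz, Nasini and
Sever\'in on the dimension of the Equitable Coloring Polytope. It consists of two
exchanges of color classes. The same exchanges yield their facet results. Three of
those results are false as originally printed; we give counterexamples and prove
corrected versions.
\end{abstract}

\section{Introduction and preliminary results}

The \emph{Equitable Coloring Problem}, due to Meyer \cite{MEYER}, asks for a partition
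of a graph into as few stable sets of nearly equal size as possible. Let $G=(V,E)$ have
$n$ vertices. An \emph{$r$-eqcol} $c$ is an ordered partition of $V$ into nonempty
stable sets $C_1,\dots,C_r$ whose sizes differ by at most one. We write $c(v)=i$ for
$v\in C_i$, and $C_i=\varnothing$ for $i>r$. The least possible $r$ is $\chi_{eq}(G)$,
and $\A(G)$ is the set of $r\in\{1,\dots,n\}$ for which no $r$-eqcol exists. As usual,
$N(u)$ and $N[u]$ are the open and closed neighborhoods of $u$, and $\alpha(S)$ is the
stability number of $G[S]$.

An $r$-eqcol is encoded by the vector $(x,w)\in\{0,1\}^{n^2+n}$ in which $x_{vi}=1$
exactly when $c(v)=i$, and $w_i=1$ exactly when $i\le r$. The convex hull of these
vectors is the \emph{Equitable Coloring Polytope} $\ECP$.

M\'endez-D\'iaz, Nasini and Sever\'in announced the dimension of $\ECP$ and several
families of facets in \cite{MNS}. The dimension theorem, on which the other results
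rest, is our main subject. Its published proof \cite[Remark 3 and Theorem 4]{FULL} lists
$n^2-|\A(G)|-1$ colorings in six families, and obtains their affine independence from a
result of M\'endez-D\'iaz and Zabala on the coloring polytope \cite[Proposition 1]{MZ}.
The proof below needs neither the list nor that result. It exchanges a singleton class
first with a singleton and then with a pair.

The tools are standard. Determining all equations satisfied by a face is the indirect
method of \cite[Section I.4]{NW}. The first exchange is the classical argument for the
affine hull of the permutation matrices. Color exchanges are also used throughout
\cite{FULL}, to generate independent points, and our validity checks are essentially
the ones given there. For a spectral way of deriving dimensions from symmetry, see
\cite{LEE}. For several facet conditions, \cite{FULL} refers to a companion text that we
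have not consulted, so our corrections concern only the statements in \cite{MNS}.

Put $y_k=w_k-w_{k+1}$, with $w_{n+1}=0$. Every linear form in $(x,w)$ can be written
uniquely as $f=\sum a_{vi}x_{vi}+\sum b_ky_k$. Its value on an $r$-eqcol is
\[
 f(c)=\sum_{v\in V}a_{v\,c(v)}+b_r .
\]
Exchanging two used colors $h$ and $i$ gives another $r$-eqcol. If this exchange
preserves the value of $f$, and $a_{vh}=0$ for all $v\in C_h\cup C_i$, then
\begin{equation}\label{SWAP}
 \sum_{v\in C_i}a_{vi}=\sum_{v\in C_h}a_{vi}.
\end{equation}

\section{The polytope $\ECP$}

As in \cite{MNS}, we take $n\ge5$ and $2\le\chi_{eq}(G)\le n-2$. In particular, neither
$G$ nor any $G-u$ is complete.

\begin{theorem}\label{DIM}
$\dim\ECP=n^2-(|\A(G)|+2)$.
\end{theorem}

\begin{proof}
The following $n+1+|\A(G)|$ linear forms vanish on every eqcol:
\[
 R_v=\sum_{i=1}^n x_{vi}-w_1\quad(v\in V),\qquad
 Z=\sum_{v\in V}x_{vn}-w_n,\qquad
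 y_k\quad(k\in\A(G)).
\]
They are independent: only $R_v$ involves $x_{v1}$, and of the rest only $Z$ involves
$x$. We claim that they span all the forms $f$ that vanish on every eqcol.

Fix $z\in V$. By subtracting multiples of the listed forms, in order, we may assume
that $a_{v1}=0$ for all $v$, that $a_{zn}=0$, and that $b_k=0$ for $k\in\A(G)$. Now
apply \eqref{SWAP} twice with $h=1$.
\begin{itemize}
\item For $i>1$ and $v\ne z$, take an $n$-eqcol with $C_i=\{v\}$ and $C_1=\{z\}$. This
gives $a_{vi}=a_{zi}$.
\item For $1<i<n$, take an $(n-1)$-eqcol in which $C_i$ is a nonadjacent pair and the
other classes are singletons. This gives $2a_{zi}=a_{zi}$.
\end{itemize}
So all $a_{vi}$ are zero. For $k\notin\A(G)$, evaluating $f$ on a $k$-eqcol gives
$b_k=0$. Hence $f=0$, which proves the claim.

The eqcols therefore span a linear space of dimension $n^2+n-(n+1+|\A(G)|)$. They lie
in the hyperplane $w_1=1$, which misses the origin, so their affine hull has dimension
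one less.
\end{proof}

This completes the proof of the dimension theorem, using only that $G$ is not complete.
The rest of the paper concerns facets. We first repeat the two exchanges with one vertex
held at a fixed color.

\begin{lemma}\label{PIN}
Let $u\in V$, let $j,h\le n-1$ be distinct colors, and let $f$ be a linear form that
vanishes on all $n$-eqcols with $C_j=\{u\}$.
\begin{enumerate}
\item[(i)] There are numbers $a_v,\rho_i,t_i,b_r$, with $a_u=\rho_j=t_j=t_h=t_n=0$,
such that every $r$-eqcol satisfies
\begin{equation}\label{FORM}
 f(c)=\sum_{v\in C_j}a_v+\rho_{c(u)}+\sum_i t_i|C_i|+b_r .
\end{equation}
\item[(ii)] If $f$ also vanishes on all $(n-1)$-eqcols with $C_j=\{u\}$, then $t=0$ and
$b_{n-1}=b_n=0$.
\item[(iii)] If $f$ vanishes on all eqcols with $c(u)=j$, then moreover $a_v=0$ for
$v\notin N(u)$, and $b_r=0$ for all $r\ge j$ outside $\A(G)$.
\end{enumerate}
\end{lemma}

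\begin{proof}
(i) Use the forms $R_v$ to make $a_{uj}=0$ and $a_{vh}=0$ for $v\ne u$. For
$i\notin\{h,j\}$, applying \eqref{SWAP} to the $n$-eqcols with $C_j=\{u\}$ shows that
$a_{vi}$ has a common value $t_i$ for all $v\ne u$. Use $Z$ to make $t_n=0$. Put
$t_h=t_j=0$, $a_v=a_{vj}$ and $\rho_i=a_{ui}-t_i$.

(ii) For $i\notin\{h,j,n\}$, take an $(n-1)$-eqcol with $C_j=\{u\}$ and $C_i$ a
nonadjacent pair of $G-u$. Then \eqref{SWAP} gives $2t_i=t_i$. So $t=0$, and
\eqref{FORM} gives $b_{n-1}=b_n=0$.

(iii) For $v\notin N[u]$, an $(n-1)$-eqcol with $C_j=\{u,v\}$ gives $a_v=0$. An
$r$-eqcol with $c(u)=j$ then gives $b_r=0$.
\end{proof}

All the facet proofs follow one scheme. Call an eqcol \emph{tight} if it satisfies a
given valid inequality with equality. Regard linear forms as functions on eqcols, and
let $W$ be the space of those that vanish on the tight ones. Since $w_1=1$ on $\ECP$,
the face has codimension $\dim W$. Thus the face is a facet if:
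\begin{enumerate}
\item[(a)] some eqcol is not tight;
\item[(b)] there is a tight $r$-eqcol for every $r\notin\A(G)$;
\item[(c)] every $f\in W$ has a representation \eqref{FORM} in which the vanishing of one
prescribed coefficient, the \emph{parameter}, forces $a=\rho=t=0$.
\end{enumerate}
Indeed, (a) gives $\dim W\ge1$. By (c) and (b), a member of $W$ with parameter zero is the
zero function, so $\dim W\le1$.

Below, $f$ is a member of $W$, and we use Lemma \ref{PIN} with any $h\le n-2$ other than
$j$. For each inequality with a distinguished color $j$, both sides vanish on $r$-eqcols
with $r<j$. So validity and (b) need checking only for $r\ge j$. In Propositions
\ref{BLOCK}--\ref{SUB}, all eqcols with $c(u)=j$ are tight. Hence (b) holds there, and
all of Lemma \ref{PIN} applies.

\begin{proposition}\label{BLOCK}
(i) If $Q$ is a maximal clique with $|Q|\ge2$ and $j\le n-1$, the \emph{clique
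inequality} $\sum_{v\in Q}x_{vj}\le w_j$ defines a facet of $\ECP$.

(ii) For $u\in V$, the \emph{block inequality} $\sum_{i=j}^n x_{ui}\le w_j$ is valid.
It defines a facet if $2\le j\le n-2$ and $j-1\notin\A(G)$.
\end{proposition}

\begin{proof}
Part (i) is the case $S=Q$ of Proposition \ref{RANK} below.

In (ii), validity is clear, and for $r\ge j$ tightness means $c(u)\ge j$. An $n$-eqcol
with $c(u)=1$ is not tight. The tight $n$-eqcols give $a_v+\rho_i=0$ for all $v\ne u$
and $i>j$. An $(n-1)$-eqcol with $C_j=\{v,v'\}$ and $c(u)=n-1$ gives
$a_v+a_{v'}+\rho_{n-1}=0$. Hence $a=0$, and $\rho_i=0$ for $i>j$. The $(j-1)$-eqcols
give $\rho_1=\dots=\rho_{j-1}$, so $\rho_1$ serves as the parameter.
\end{proof}

\begin{proposition}\label{RANK}
Let $j\le n-1$, let $S\subseteq V$ have $\alpha(S)\le2$, and put
$Q=\{q\in S:S\subseteq N[q]\}$. The \emph{2-rank inequality}
\[
 \sum_{v\in S\setminus Q}x_{vj}+2\sum_{v\in Q}x_{vj}\le2w_j
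\]
is valid. It defines a facet under the following conditions:
\begin{itemize}
\item $|Q|\ge2$, and no component of the complement of $G[S\setminus Q]$ is bipartite;
\item for each $v\notin S$ with $Q\subseteq N(v)$, some eqcol has $|C_j\cap S|=2$ and
$C_j\setminus S=\{v\}$.
\end{itemize}
\end{proposition}

Each of the three alternatives in \cite[Proposition 2.3]{MNS} implies the last
condition. Under the first, there is no such $v$. Under the other two, the prescribed
stable triples and matching form an $(\lceil n/2\rceil-1)$-eqcol, and we give color $j$
to the triple containing $v$.

\begin{proof}
A stable set contains at most two vertices of $S$, and only one if it meets $Q$. This
gives validity. An $n$-eqcol with $C_j\cap Q=\varnothing$ is not tight.

Fix $u\in Q$ and let the parameter $\rho_n$ be zero. The $n$-eqcols with $C_j=\{q\}$,
$q\in Q\setminus\{u\}$, give $a_q+\rho_i=0$ for all $i\ne j$. So $\rho=0$, and $a$
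vanishes on $Q$. Thus $\sum_{v\in C_j}a_v=0$ for every tight eqcol.

Apply this to the $(n-1)$-eqcols in which $C_j$ is a pair. We get $a_v=0$ if $v$ has a
non-neighbor in $Q$, and $a_v=-a_{v'}$ for nonadjacent $v,v'\in S\setminus Q$. Every
component of the complement of $G[S\setminus Q]$ has an odd cycle, so $a$ vanishes on
$S$. The last condition gives $a_v=0$ for the remaining vertices.
\end{proof}

In the next result and in Proposition \ref{CLN} we use the following fact: for an integer
$g\ge2$, the largest $k$ with $\lceil n/k\rceil\ge g$ is $\lceil n/(g-1)\rceil-1$.

\begin{proposition}\label{SUB}
Let $j\le n-1$, $u\in V$ and $S\subseteq N(u)$ with $\alpha(S)\ge2$. Put
$\gamma_k=\min\{\lceil n/\max\{k,j\}\rceil,\alpha(S)\}$. The \emph{subneighborhood
inequality}
\[
 \gamma_jx_{uj}+\sum_{v\in S}x_{vj}+\sum_{k>j}(\gamma_j-\gamma_k)x_{uk}\le\gamma_jw_j
\]
is valid. It defines a facet under the following conditions:
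\begin{itemize}
\item for $3\le g\le\gamma_j$, some $(\lceil n/(g-1)\rceil-1)$-eqcol has
$|C_j\cap S|=|C_j\cap N(u)|=g$;
\item for each $v\in N(u)\setminus S$, some eqcol has $|C_j\cap S|=\alpha(S)$ and
$(C_j\cap N(u))\setminus S=\{v\}$.
\end{itemize}
\end{proposition}

For $S=N(u)$ this is \cite[Proposition 2.4]{MNS}. For other $S$, we have dropped the
hypothesis $\alpha(S)<\lceil n/j\rceil$ and added the requirement $|C_j\cap N(u)|=g$;
see Section \ref{SEX}.

\begin{proof}
For $r\ge j$, the slack is $0$ if $c(u)=j$, and $\gamma_{c(u)}-|C_j\cap S|$ otherwise.
It is nonnegative because $|C_j\cap S|\le\gamma_r\le\gamma_{c(u)}$. It is positive on
$n$-eqcols with $c(u)\notin\{j,n\}$.

Let the parameter $\rho_n$ be zero. The $n$-eqcols with $c(u)=n$ and $C_j\subseteq S$
show that $a$ vanishes on $S$. For $i\notin\{j,n\}$, put $g=\gamma_i\ge2$ and
$k=\lceil n/(g-1)\rceil-1\ge\max\{i,j\}$. Some $k$-eqcol has
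$|C_j\cap S|=|C_j\cap N(u)|=g$. This is assumed for $g\ge3$; for $g=2$, take a
nonadjacent pair of $S$ as $C_j$. Permute the colors other than $j$ so that $c(u)=i$.
The result is tight, whence $\rho_i=0$. Finally, the eqcols in the second condition are
tight and give $a_v=0$ for $v\in N(u)\setminus S$.
\end{proof}

\begin{proposition}\label{COL}
Let $S\subseteq\{1,\dots,n\}$ and $d_k=|S\cap\{1,\dots,k\}|$. The \emph{$S$-color
inequality}
\[
 \sum_{i\in S}\sum_{v\in V}x_{vi}\le
 \sum_{k=1}^n\bigl(d_k\lfloor n/k\rfloor+\min\{d_k,n-k\lfloor n/k\rfloor\}\bigr)y_k
\]
is valid. Suppose that $3\le|S|\le n-2$, and put $m=\lceil(|S|+1)/2\rceil$. The
inequality defines a facet if $S$ contains every color above $n-m$, the complement of $G$
has a matching of size $m$, and $2m<n$.
\end{proposition}

The hypothesis $2m<n$ is absent from \cite[Proposition 2.5]{MNS}. It excludes only the
case where $n$ is even and $|S|=n-2$.

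\begin{proof}
On an $r$-eqcol, the right side is the total size of $d_r$ largest classes. This gives
validity and (b). Since $n-1\in S$, an $(n-1)$-eqcol whose pair is colored outside $S$
is not tight.

All $n$-eqcols are tight. The first exchange in the proof of Theorem \ref{DIM}, with
color $n-1$ in place of color $1$, therefore gives $f(c)=\sum_it_i|C_i|+b_r$ with
$t_{n-1}=t_n=0$. The $(n-1)$-eqcols whose pair is colored in $S$ are tight, so $t$
vanishes on $S$.

The matching gives an $(n-m)$-eqcol with $m$ pairs and at least one singleton. It uses
all the colors outside $S$, and only $|S|-m<m$ colors of $S$. Give the latter colors to
pairs. Every assignment of the remaining classes to the remaining colors is then tight,
and these classes include a pair and a singleton. Exchanging these two shows that $t$ is
constant outside $S$. This constant is the parameter.
\end{proof}

\begin{proposition}\label{OUT}
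Let $N[u]\ne V$, $j\le\lfloor n/2\rfloor$ and $\alpha(N(u))\ge\lfloor n/j\rfloor$. Put
$\varphi_k=\lfloor n/\max\{k,j\}\rfloor$. The \emph{outside-neighborhood inequality}
\[
 (\varphi_j-1)x_{uj}-\sum_{v\notin N[u]}x_{vj}+\sum_{k>j}(\varphi_j-\varphi_k)x_{uk}
 \le\sum_{k>j}(\varphi_j-\varphi_k)y_k
\]
is valid. It defines a facet under the following conditions:
\begin{itemize}
\item for each $v\notin N[u]$, some $\lfloor n/2\rfloor$-eqcol has $C_j=\{u,v\}$;
\item whenever $j\le k\le\lfloor n/2\rfloor$ and $\varphi_k>\varphi_{k+1}$, some
$k$-eqcol has $|C_j\cap N(u)|=\lceil n/k\rceil$, and another has $u\in C_j$ and
$|C_j|=\varphi_k$;
\item there is a tight $r$-eqcol for each $r\in\{j,\dots,n-3\}\setminus\A(G)$.
\end{itemize}
\end{proposition}

This is \cite[Proposition 2.6]{MNS} without the first two of its five conditions.

\begin{proof}
For $r\ge j$, the slack is $|C_j|-\varphi_r$ if $c(u)=j$, and
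$|C_j\setminus N[u]|+\varphi_{c(u)}-\varphi_r$ otherwise. Both are nonnegative. Choose
$z\notin N[u]$ and a nonadjacent pair $p,p'\in N(u)$. An $(n-1)$-eqcol with
$C_j=\{u,z\}$ is not tight. An $(n-2)$-eqcol with $C_j=\{p,p'\}$ and $C_{n-2}=\{u,z\}$
is tight, as are all eqcols with $C_j=\{u\}$. So (a) and (b) hold, and Lemma
\ref{PIN}(ii) applies.

The tight $n$-eqcols give $a_v+\rho_i=0$ for $v\in N(u)$ and $i>n/2$. An $(n-1)$-eqcol
with $C_j=\{p,p'\}$ and $c(u)=n-1$ gives $a_p+a_{p'}+\rho_{n-1}=0$. Hence $a$ vanishes on
$N(u)$, and $\rho_i=0$ for $i>n/2$. The eqcols in the first condition are tight, so $a$
is constant outside $N[u]$. Let the parameter $a_z$ be zero; then $a=0$.

For $i\le n/2$ with $i\ne j$, let $k$ be largest with $\varphi_k=\varphi_i$. Then
$\max\{i,j\}\le k\le n/2$, and the second condition supplies two $k$-eqcols. In the
first, permute the colors other than $j$ so that $c(u)=i$. Both are now tight, so
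$\rho_i=\rho_j=0$.
\end{proof}

\begin{proposition}\label{CLN}
Let $Q$ be a clique disjoint from $N[u]$, and let $j\le k\le n-2$. Put $T=N(u)\cup Q$ and
$K=\lceil n/k\rceil$, and assume that $\alpha(N(u))\ge K-1$. Let $\beta_l$ equal
$\min\{\lceil n/l\rceil,\alpha(N(u))+1\}$ for $l<k$, $K$ for $k\le l\le n-2$, and $K+1$
for $l\ge n-1$. The \emph{clique-neighborhood inequality}
\[
 (K-1)x_{uj}+\sum_{v\in T}x_{vj}+\sum_{l>k}(K-\lceil n/l\rceil)x_{ul}
 +\sum_{v\in V}x_{v,n-1}+\sum_{v\ne u}x_{vn}\le\sum_{l\ge j}\beta_ly_l
\]
is valid. It defines a facet under the following conditions:
\begin{itemize}
\item some $q\in Q$ and $p\in N(u)$ are nonadjacent;
\item there is a tight $r$-eqcol for each $r\in\{j,\dots,n-3\}\setminus\A(G)$;
\item for each $v\notin T\cup\{u\}$, two tight $k$-eqcols differ only in the color of
$v$, which is $j$ in exactly one of them;
\item for $3\le g\le K$, there are two tight $(\lceil n/(g-1)\rceil-1)$-eqcols, one with
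$c(u)=j$ and one with $c(u)\ne j$.
\end{itemize}
\end{proposition}

Only the last condition differs from \cite[Proposition 2.7]{MNS}.

\begin{proof}
Put $\kappa_j=1$, $\kappa_n=2$, and $\kappa_i=\lceil n/\max\{i,k\}\rceil$ for all other
$i$. The left side of the inequality equals
\begin{equation}\label{LHS}
 K-\kappa_{c(u)}+|C_j\cap T|+|C_{n-1}|+|C_n|.
\end{equation}
If $r\ge n-1$, then $|C_j|+|C_{n-1}|+|C_n|\le3$, and either $\kappa_{c(u)}\ge2$ or
$u\in C_j\setminus T$. So \eqref{LHS} is at most $K+1$. Now let $j\le r\le n-2$. If
$c(u)=j$, then \eqref{LHS} is at most $K\le\beta_r$. If $c(u)\ne j$ and $r<k$, it equals
$|C_j\cap T|\le\beta_r$. If $c(u)\ne j$ and $r\ge k$, it is at most $K$, since
$|C_j|\le\lceil n/r\rceil\le\kappa_{c(u)}$. This proves validity. An $(n-1)$-eqcol with
$C_j=\{u\}$ is tight exactly when its pair has color $n-1$, so (a) holds.

The $n$-eqcols with $C_j=\{u\}$ are tight, so Lemma \ref{PIN}(i) applies. Those with
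$C_j\subseteq T$ and $\kappa_{c(u)}=2$ are tight too. Comparing them gives
\begin{equation}\label{AR}
 a_v+\rho_i=0\qquad\text{whenever } v\in T \text{ and } \kappa_i=2.
\end{equation}

Next we find a tight $(n-2)$-eqcol with two pairs, $C_j$ and $P$. If $K\ge3$, take
$C_j=\{u,q\}$ and a nonadjacent pair $P\subseteq N(u)$. If $K=2$, take a nonadjacent pair
$P$ of $G-q$. It cannot contain both $u$ and $p$, so one of $\{u,q\}$ and $\{p,q\}$ is
disjoint from it and serves as $C_j$. Permuting the colors other than $j$ preserves both
tightness and $\rho_{c(u)}$. For $K\ge3$ this holds because $c(u)=j$. For $K=2$ it follows
from \eqref{LHS} and \eqref{AR}, because $\kappa_i=2$ for all $i\ne j$. Moving $P$ through
these colors therefore gives $t_i=t_h=0$ for all $i\le n-2$, $i\ne j$. We have also now
verified (b).

Let the parameter $t_{n-1}$ be zero. Comparing tight $(n-1)$-eqcols with $C_j=\{u\}$ and
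with $C_j=\{u,q\}$ gives $a_q=0$. By \eqref{AR}, $a$ vanishes on $T$, and $\rho_i=0$ when
$\kappa_i=2$. The third condition then gives $a=0$.

Finally, let $\kappa_i=g\ge3$ and $l=\lceil n/(g-1)\rceil-1$. Then
$\max\{i,k\}\le l\le n-2$ and $\lceil n/l\rceil=g$. A tight $l$-eqcol with $c(u)\ne j$
has $g\ge|C_j\cap T|=\kappa_{c(u)}\ge g$. So it remains tight when we permute the colors
other than $j$ to make $c(u)=i$. The last condition gives $\rho_i=\rho_j=0$.
\end{proof}

\section{Counterexamples to three printed conditions}\label{SEX}

The hypotheses of Propositions \ref{SUB}, \ref{COL} and \ref{CLN} cannot be replaced by
those printed in \cite{MNS}. If an inequality defines a facet, any form that vanishes on
its tight eqcols agrees on $\ECP$ with a multiple of its slack. Each example below
violates this.

\paragraph{Subneighborhood inequalities.}
Let $G$ consist of a star $K_{1,6}$ with center $u$ and five isolated vertices, so
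$n=12$. Fix a leaf $v$, and take $S=N(u)\setminus\{v\}$ and $j=1$. For $k=5,3,2$ there are
$k$-eqcols with $|C_1\cap S|=3,4,5$ respectively, and the last has $C_1=N(u)$. So the
hypotheses of \cite[Proposition 2.4]{MNS} hold.

Consider a tight $r$-eqcol. If $c(u)=2$, then $|C_1\cap S|=5$, which forces $r=2$ and
$c(v)=1$. If $c(v)=1$, then $\lceil12/r\rceil>|C_1\cap S|\ge\gamma_r$, which forces $r=2$
and $c(u)=2$. Thus $x_{v1}-x_{u2}$ vanishes on the face. It takes both signs on
$12$-eqcols, so the face is not a facet.

\paragraph{$S$-color inequalities.}
Let $G$ have six vertices and one edge, and take $S=\{3,4,5,6\}$. The hypotheses of
\cite[Proposition 2.5]{MNS} hold. In a tight eqcol, $C_1$ and $C_2$ are two smallest
classes, and for each $r=2,\dots,6$ these have equal size. So $|C_1|-|C_2|$ vanishes on
the face. It takes both signs on $5$-eqcols, so the face is not a facet.

\paragraph{Clique-neighborhood inequalities.}
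Let $G$ consist of a path $p,u,p',q$ and an isolated vertex $v$. Take $Q=\{q\}$ and
$j=k=2$, so $K=3$. The $2$-eqcols with $C_2=\{u,q\}$ and with $C_2=\{u,q,v\}$ are tight,
and the first three conditions of Proposition \ref{CLN} hold. The last condition of
\cite[Proposition 2.7]{MNS} asks, for $l=3$ and $l=4$, for tight $l$-eqcols with $c(u)=2$
and with $c(u)=l$. For the former take $C_2=\{u,q\}$, and for the latter $C_2=\{p,p'\}$.

However, $\kappa_1=3$ and $\alpha(T)=2$, so \eqref{LHS} shows that no tight eqcol has
$c(u)=1$. Hence $x_{u1}$ vanishes on the face, though not on all of $\ECP$. It also
vanishes on a non-tight $4$-eqcol with $C_2=\{u\}$. So the face is not a facet.

\end{document}
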